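# Fastest distributed averaging on random geometric graphs and the wave equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xiao and Boyd showed that the fastest symmetric weights for distributed averaging solve a semidefinite program, and found numerically that on a random geometric graph many of these weights are negative. We ask what the solution becomes as such a network grows. Let $n$ nodes be drawn from a density, bounded above and away from zero, on a bounded convex domain in dimension $d\ge2$, and link nodes within distance $h$. If $h\to0$ and the graph is connected, the optimal convergence time is almost surely asymptotic to $2/(\Lambda h^2)$, where $1/\Lambda$ is the Poincaré constant of the density. This includes the smallest $h$ that connects the graph.

For uniform points in a cube, every asymptotically optimal choice of weights, rescaled and averaged over the nodes, converges as a distribution to the kernel of the wave propagator $\cos\sqrt{-\Delta}$. In the plane this kernel is negative throughout the interior of the communication disk. In the cube, reaching a fraction $1-\varepsilon$ of the optimal spectral gap requires absolute weight of order $\varepsilon^{-(d-1)/2}$ per node for small $\varepsilon$. This order suffices when $h\gg(\log n)^{3/4}n^{-1/d}$.

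*Keywords:* Distributed consensus; Random geometric graph; Negative weights; Poincaré constant; Wave equation

## 1. Introduction

Let $\mathscr G$ be a connected graph on the nodes $1,\dots,n$. Write $\mathscr W$ for the set of real symmetric matrices $W$ with $W\mathbf 1=\mathbf 1$ whose off-diagonal entries vanish outside the edges of $\mathscr G$. The iteration $x(t+1)=Wx(t)$ computes the average of every initial vector exactly when

$$r(W)=\|W-\mathbf 1\mathbf 1^{\mathrm T}/n\|<1,$$

where $\|\cdot\|$ is the spectral norm. Its convergence time is then $\tau(W)=1/\log(1/r(W))$. The symmetric *fastest distributed linear averaging* (FDLA) problem of Xiao and Boyd [17] is

$$\text{minimize}\quad r(W)\qquad\text{subject to}\quad W\in\mathscr W. \tag{1}$$

We denote the optimal factor and time by $r^*$ and $\tau^*$. Since symmetrizing a matrix does not increase its norm, $r^*$ is also the best per-step factor of nonsymmetric weights.

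The main example in [17] places 50 random nodes in a square and links the pairs that are closer than a threshold. The optimal weights are about twice as fast as the best constant weight, and many are negative. In this paper we find the law behind that example.

The closest earlier work is that of Boyd, Ghosh, Prabhakar and Shah [5]. For uniform points on a torus and a threshold $h$ with $nh^d/\log n\to\infty$, they showed that the fastest reversible random walk and the natural one both have relaxation time of order $h^{-2}$. Their result concerns nonnegative weights and orders of magnitude. Exact spectral limits are known for *prescribed* nonnegative weights; see García Trillos and Slepčev [10] and, for sparser graphs, Armstrong and Venkatraman [2]. Negative coefficients have also been used together with routing [12] or node memory [13], which lie outside (1). To our knowledge, neither the asymptotic value nor the limiting solution of (1) has been identified on these graphs.

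### 1.1. The FDLA problem on a large geometric network

Let $\Omega\subset\mathbf R^d$, $d\ge2$, be bounded, open and convex. Let $\mu$ be a probability measure on $\Omega$ whose density lies between two positive constants. Draw $z_1,z_2,\dots$ independently from $\mu$, and let $\mathscr G_n(h)$ link distinct $i,j\le n$ when $|z_i-z_j|\le h$.

A sequence $h=h_n$ is *admissible* if $h_n\to0$ and $\mathscr G_n(h_n)$ is connected for all large $n$. It may depend on the points. Limits are taken as $n\to\infty$, and we usually omit the index $n$. A function on $\Omega$ is identified with the vector of its values at the nodes.

For a finite measure $\nu$ on a bounded open set $U$, with density between two positive constants, put

$$\Lambda(\nu)=\inf_{f}\ \frac{\int_U|\nabla f|^2\,d\nu}{\min_{c\in\mathbf R}\int_U(f-c)^2\,d\nu}, \tag{2}$$

where $f$ ranges over the nonconstant functions in $H^1(U)$. Thus $1/\Lambda(\nu)$ is the Poincaré constant. We have $\Lambda(\mu)>0$, and $\Lambda(\mu)=\pi^2$ for the uniform measure on the unit cube.

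### 1.2. Outline

Section 2 determines the asymptotic value of $\tau^*$. The remaining sections concern uniform points in a cube. Section 3 identifies the limit of the optimal weights, and Section 4 compares them with nonnegative and constant weights. Section 5 extends the analysis to the $\ell_1$ design problem of [17].

## 2. Optimal convergence time

**Theorem 1.** *Almost surely, for every admissible sequence,*

$$1-r^*\sim\frac{\Lambda(\mu)h^2}{2},\qquad\text{equivalently}\qquad \tau^*\sim\frac{2}{\Lambda(\mu)h^2}.$$

Some comments precede the proof.

- On the unit cube, $\tau^*\sim2/(\pi^2h^2)$ in every dimension. This matches the fastest mixing chain on a path with $1/h$ nodes [4]. Signed weights attain the one-dimensional optimum in all directions at once.
- No margin above the connectivity threshold is needed. The empty regions and poorly connected nodes present at the threshold do not affect the constant.
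- The energy in (2) contains the first power of the density. For constant weights the limiting energy contains its square [10].

Section 2.1 bounds the gap $1-r^*$ from above. Sections 2.2–2.4 construct weights that match the bound.

### 2.1. A bound for all symmetric weights

For a real matrix $M$ and a real vector $f$, define $(D_fM)_{ij}=(f_i-f_j)M_{ij}$. The next lemma is a known matrix form of Bernstein's inequality; see, e.g., [11].

**Lemma 1.** *If $|f_i-f_j|\le a$ whenever $M_{ij}\neq0$, then $\|D_fM\|\le a\|M\|$.*

**Proof.** For unit vectors $u,v$, the sum $g(t)=\sum_{i,j}u_iM_{ij}v_je^{\mathrm it(f_i-f_j)}$ has frequencies in $[-a,a]$ and is bounded by $\|M\|$ on $\mathbf R$. Bernstein's inequality [3, Chapter 11] gives $|u^{\mathrm T}(D_fM)v|=|g'(0)|\le a\|M\|$. □

We also use the IMS localization formula (see [7]). Let $\chi_1,\dots,\chi_p$ be fixed Lipschitz functions with $\sum_a\chi_a^2=1$ on $\Omega$, and let $X_a=\mathbf{diag}(\chi_a)$. Comparing entries shows that

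$$M=\sum_aX_aMX_a+\frac12\sum_aD_{\chi_a}^2M. \tag{3}$$

If $M$ has the sparsity pattern of $\mathscr G_n(h)$, the last sum has norm $O(h^2)\|M\|$ by Lemma 1.

Fix $\eta>0$ and $f\in C^\infty(\mathbf R^d)$, nonconstant on $\Omega$. Choose each $\chi_a$ supported in a ball on which $|\nabla f|^2$ varies by at most $\eta$. Let $W$ be optimal, so that $\|W\|=1$, and put $B=D_f^2W$. Then $\|B\|=O(h^2)$. Applying Lemma 1 twice to the principal submatrix of $W$ on the nodes of the $a$th ball gives

$$\chi_a^{\mathrm T}B\chi_a\le h^2\sum_i\chi_a(z_i)^2\big(|\nabla f(z_i)|^2+\eta\big).$$

Let $\bar f$ be the average of the $f_i$. By (3),

$$2(1-r^*)\sum_i(f_i-\bar f)^2\le2f^{\mathrm T}(I-W)f=\mathbf 1^{\mathrm T}B\mathbf 1\le h^2\sum_i\big(|\nabla f(z_i)|^2+\eta\big)+O(nh^4).$$

Almost surely the empirical measures converge weakly to $\mu$. Since $\eta$ is arbitrary and smooth functions are dense in $H^1(\Omega)$,

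$$\limsup\ (1-r^*)/h^2\le\Lambda(\mu)/2. \tag{4}$$

### 2.2. Weights from the wave equation

Let $\nu$ be a probability measure as in (2). A *$\delta$-partition* of $\nu$ divides $U$, up to null sets, into sets $P_1,\dots,P_n$ of measure $1/n$, with every point of $P_i$ within distance $\delta$ of $z_i$.

**Proposition 1.** *For arbitrary node positions, if $\nu$ has a $\delta$-partition and $2\delta<h$, then*

$$r^*\le1/\cosh\big((h-2\delta)\sqrt{\Lambda(\nu)}\big).$$

The proof combines three existing tools: discretization by equal-mass cells [10], finite propagation speed [6,14], and the continuous Dolph–Chebyshev function of antenna design [16].

**Proof.** Put $t=h-2\delta$. Suppose that $T$ is a real self-adjoint operator on $L^2(\nu)$ with $T1=1$, and that each $T1_{P_j}$ vanishes at distance greater than $t$ from $P_j$. Then

$$W_{ij}=n\langle1_{P_i},T1_{P_j}\rangle \tag{5}$$

defines a matrix in $\mathscr W$. The functions $\sqrt n\,1_{P_i}$ are orthonormal, so $r(W)$ is at most the norm of $T$ on functions of mean zero.

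Let $H$ be the self-adjoint operator of the form $\int|\nabla f|^2d\nu$ on $H^1(U)$. Write $\Lambda=\Lambda(\nu)$ and

$$C_s=\cos\big(s\sqrt{H-\Lambda}\big).$$

This operator multiplies constants by $\cosh(s\sqrt\Lambda)$. On functions of mean zero we have $H\succeq\Lambda$, so there its norm is at most one. Hence $T=C_t/\cosh(t\sqrt\Lambda)$ proves the proposition once we check the support condition.

Take $f$ in a bounded spectral subspace of $H$, and let $u(s)=\int_0^sC_\sigma f\,d\sigma$. Then $\ddot u=-(H-\Lambda)u$, $u(0)=0$ and $\dot u(0)=f$. For $\phi=\operatorname{dist}(\cdot,P_j)$ and $\alpha>0$, set

$$E(s)=\int e^{\alpha\phi}\big(\dot u^2+|\nabla u|^2+\Lambda u^2\big)\,d\nu.$$

Testing the equation against $e^{\alpha\phi}\dot u\in H^1(U)$ gives

$$\dot E=\int e^{\alpha\phi}\big(-2\alpha\dot u\,\nabla\phi\cdot\nabla u+4\Lambda u\dot u\big)\,d\nu\le(\alpha+2\sqrt\Lambda)E.$$

Therefore

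$$\int e^{\alpha\phi}(C_tf)^2\,d\nu\le e^{(\alpha+2\sqrt\Lambda)t}\int e^{\alpha\phi}f^2\,d\nu.$$

By density this holds for all $f\in L^2(\nu)$. Taking $f=1_{P_j}$ and letting $\alpha\to\infty$ shows that $C_t1_{P_j}=0$ almost everywhere on $\{\phi>t\}$. □

Near the connectivity threshold, $\mu$ has no $\delta$-partition with $\delta=o(h)$, because there are empty balls with radius of order $h$. We therefore cut the irregular regions out of $\Omega$ and attach their nodes separately.

### 2.3. Removing the irregular regions

Fix a bi-Lipschitz map from $(0,1)^d$ onto $\Omega$; a radial map will do. For $m$ a power of two, the images of the $m^d$ subcubes of side $1/m$ are called *cells*. Faces and boxes refer to this grid.

For some constant $C_0$, each cell has diameter at most $C_0/m$ and $\mu$-measure between $m^{-d}/C_0$ and $C_0m^{-d}$. Put $N=n/m^d$, and let $n_Q$ be the number of nodes in the cell $Q$. Given $\varepsilon$, call $Q$ *bad* if $|n_Q-n\mu(Q)|>\varepsilon n\mu(Q)$.

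**Lemma 2.** *The following hold almost surely.*

(a) *There is $c>0$ such that, for large $n$, connectivity of $\mathscr G_n(h)$ implies $nh^d\ge c\log n$.*

(b) *For all rational $a>0$ and $\varepsilon\in(0,1/2)$ there is an integer $K$ with the following property. For large $n$ and every $m$ with $N\ge a\log n$, each cell has at most $KN$ nodes, and each box of side at most $6\log n$ cells contains fewer than $K$ bad cells. If also $N\ge\log^2n$, no cell is bad.*

**Proof.** We work with a Poisson process of intensity $n\mu$. Conditioning it to have $n$ points multiplies probabilities by at most $e\sqrt n$.

(a) Let $h_0^d=c\log n/n$. The domain contains on the order of $n/\log n$ disjoint balls of radius $2h_0$. Consider the event that such a ball contains exactly one point, at distance less than $h_0$ from its center. These events are independent, and for small $c$ and large $n$ each has probability at least $n^{-1/2}$. Any one of them produces an isolated node for every $h\le h_0$. The probability that none occurs is smaller than any power of $1/n$.

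(b) By Chernoff's bounds, a cell is bad with probability at most $2e^{-\varepsilon^2N/(3C_0)}\le2n^{-\beta}$, where $\beta=a\varepsilon^2/(3C_0)$. For $K\ge e^2C_0$, it has more than $KN$ nodes with probability at most $n^{-aK}$. There are $O(\log n)$ values of $m$. For each there are at most $n$ cells, and at most $n(13\log n)^{dK}$ sets of $K$ cells that fit in one box. Counts in different cells are independent. For large $K$, a union bound therefore gives total failure probability $O(n^{-2})$.

The Borel–Cantelli lemma completes both parts. □

Now fix an admissible sequence and a rational $\varepsilon\in(0,1/2)$. Let $m$ be the least power of two with $C_0/m\le\varepsilon h$. By Lemma 2(a), part (b) applies with some $a$ and $K$. Until the end of Section 2, $C$ denotes constants that may depend on $\varepsilon$ but not on $n$. Nodes in the same cell, or in cells sharing a face, are neighbors. An edge spans at most $C$ cells in each direction.

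Fix a power of two $b>2K$, and group the cells into *blocks* of side $b$. A block is *dirty* if it contains a bad cell. In each coordinate direction a block is a stack of $b$ layers. Its *core* is the union of all its layers, in all directions, that contain no bad cell. A block that is not dirty equals its core.

Each core is connected through faces, since layers in different directions intersect. If two blocks share a face, the union of their cores is also connected through faces. To see this, stack both blocks in a direction parallel to the common face. Because $b>2K$, at some height both layers are free of bad cells.

Let $U$ be the interior of the union of the closed core cells. Let $V_0$ be the set of nodes in core cells, and $V_1$ the set of remaining nodes.

If $N\ge\log^2n$, then $U=\Omega$ and $V_1=\emptyset$, and the next two lemmas are trivial. In their proofs we may thus assume

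$$N<\log^2n,\qquad\text{so that}\qquad C/h\ge m>(n/\log^2n)^{1/d}. \tag{6}$$

We then group the blocks into *districts* of side $R$ cells, where $R\in[\log n,2\log n)$ is a power of two. Each district has fewer than $K$ dirty blocks, so the proportion of dirty blocks tends to zero.

**Lemma 3.** $\liminf\Lambda(\mu|_U)\ge\Lambda(\mu)$.

**Proof.** We use an extension argument of a kind familiar in homogenization (cf. [1]). Pass to a subsequence on which $\Lambda(\mu|_U)$ tends to its lower limit $\ell$, which we may assume finite. Choose $f_n\in H^1(U)$ with

$$\int_Uf_n\,d\mu=0,\qquad\int_Uf_n^2\,d\mu=1,\qquad\int_U|\nabla f_n|^2d\mu\to\ell.$$

Let $f_B$ be the average of $f_n$ over the core of the block $B$. In grid coordinates, the core of one block, or of two blocks sharing a face, is a face-connected union of at most $2b^d$ cubes. Chaining the Poincaré inequalities for pairs of adjacent cubes shows that its Poincaré constant is at most $Cm^{-2}$. Summing over blocks and over pairs $B\sim B'$ sharing a face,

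$$\sum_B\int_{B\cap U}(f_n-f_B)^2d\mu+m^{-d}\sum_{B\sim B'}(f_B-f_{B'})^2\le Cm^{-2}. \tag{7}$$

Take a $Cm$-Lipschitz partition of unity $(\theta_B)$, with $\theta_B$ supported on $B$ and the blocks touching it. By (7), the function $g_n=\sum_Bf_B\theta_B$ satisfies

$$\|g_n\|_{H^1(\Omega)}\le C,\qquad\|f_n-g_n\|_{L^2(U)}\le C/m.$$

Let $A_n\subset U$ be the union of the open blocks that neither are nor touch a dirty block. Then $\mu(A_n)\to1$. Choose a $Cm$-Lipschitz function $\zeta$, with values in $[0,1]$, that equals one on $A_n$ and vanishes near the dirty blocks. The function

$$\tilde f_n=g_n+\zeta\,(f_n-g_n)$$

is bounded in $H^1(\Omega)$, equals $f_n$ on $A_n$, and is within $C/m$ of $f_n$ in $L^2(U)$.

Along a further subsequence, $\tilde f_n$ converges to some $f$, weakly in $H^1(\Omega)$ and strongly in $L^2(\mu)$. Since $\mu(U)\to1$, the limit has mean zero and norm one. Since $\mu(A_n)\to1$, the fields $1_{A_n}\nabla\tilde f_n$ converge weakly to $\nabla f$. Thus

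$$\Lambda(\mu)\le\int|\nabla f|^2d\mu\le\liminf\int_{A_n}|\nabla f_n|^2d\mu\le\ell.\qquad\square$$

Let $L$ be the Laplacian of $\mathscr G_n(h)$ and $d_{\max}$ its maximum degree.

**Lemma 4.** *Uniformly in $x\in\mathbf R^n$,*

$$\sum_{i\in V_1}x_i^2\le o(1)\sum_{j\in V_0}x_j^2+o(h^{-2})\,\frac{x^{\mathrm T}Lx}{d_{\max}}.$$

**Proof.** Let $i\in V_1$. Since the graph is connected, there is a shortest path from $i$ to $V_0$. It has at most two nodes in any cell. Its first $2Kb^d+1$ nodes lie in a box of blocks whose side is bounded independently of $n$, and this box has fewer than $Kb^d$ non-core cells. Hence the path reaches $V_0$ within $2Kb^d$ steps.

Continuing through the cores, we can join $i$ to any $j\in V_0$ in the same district $S$ by a path with at most $CR$ edges. Let $E_S$ be the set of edges within $CR$ cells of $S$, with $C$ large enough to include these paths. The Cauchy–Schwarz inequality gives

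$$x_i^2\le2x_j^2+CR\sum_{\{k,l\}\in E_S}(x_k-x_l)^2.$$

The district has at most $CN$ nodes of $V_1$ and at least $R^dN/C$ nodes of $V_0$. Each edge belongs to at most $C$ of the sets $E_S$. Averaging over $j$, then summing over $i$ and $S$, we get

$$\sum_{i\in V_1}x_i^2\le CR^{-d}\sum_{j\in V_0}x_j^2+CNR\,x^{\mathrm T}Lx.$$

Finally $d_{\max}\le CN$, and $N^2R\le2\log^5n=o(h^{-2})$ by (6). □

### 2.4. Completing the proof of Theorem 1

Define a probability measure $\nu$ on $U$ by giving each core cell $Q$ the mass $n_Q/|V_0|$, distributed in proportion to $\mu$. Splitting each such cell into $n_Q$ parts of equal mass gives an $\varepsilon h$-partition for the nodes of $V_0$. No core cell is bad, so

$$\Lambda(\nu)\ge\frac{1-\varepsilon}{1+\varepsilon}\,\Lambda(\mu|_U).$$

By Proposition 1 and Lemma 3, the subgraph on $V_0$ has a weight matrix $W_0$ with $1-r(W_0)\ge\gamma$, where

$$\gamma=(1-o(1))\,\frac{(1-2\varepsilon)^2(1-\varepsilon)}{1+\varepsilon}\,\frac{\Lambda(\mu)h^2}{2}.$$

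On the whole graph take

$$W=(1-\varepsilon)(W_0\oplus I)+\varepsilon\Big(I-\frac{L}{2d_{\max}}\Big)\in\mathscr W.$$

Since $L\preceq2d_{\max}I$, all eigenvalues of $W$ are at least $-(1-\varepsilon)$.

Let $x\perp\mathbf 1$, and subtract a constant from $x$ to obtain a vector $y$ with zero sum on $V_0$. Write $y_0$ for its restriction to $V_0$. Using Lemma 4 and the fact that $\gamma$ is of order $h^2$,

$$\|x\|^2\le\|y\|^2\le\frac{1+o(1)}{\gamma}\,y_0^{\mathrm T}(I-W_0)y_0+o(h^{-2})\frac{y^{\mathrm T}Ly}{d_{\max}}\le\frac{1+o(1)}{(1-\varepsilon)\gamma}\,x^{\mathrm T}(I-W)x.$$

Hence $1-r(W)\ge(1-o(1))(1-\varepsilon)\gamma$. Letting $\varepsilon\to0$ and combining with (4) proves Theorem 1. □

## 3. The limit of the optimal weights

From now on $\mu$ is uniform on $\Omega=(0,1)^d$. Put $y_{ij}=(z_i-z_j)/h$. The signed measure

$$\kappa_W=\frac1n\sum_{i,j}W_{ij}\,\delta_{y_{ij}}$$

records how much weight an average node places at each rescaled displacement. Let $\mathcal K_t$ be the distribution with Fourier transform $\cos(t|\xi|)$. Convolution with $\mathcal K_t$ solves the wave equation at time $t$ with zero initial velocity.

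**Theorem 2.** *For uniform points in the cube, the following holds almost surely. For every admissible sequence, and all $W\in\mathscr W$ with $r(W)<1$ and $\tau(W)/\tau^*\to1$, we have $\kappa_W\to\mathcal K_1$ in the sense of distributions.*

The classical solution formulas [8, Section 2.4] show that $\mathcal K_t$ is supported in $|y|\le t$, and that

$$\mathcal K_t(y)=c_d\,t\,(t^2-|y|^2)^{-(d+1)/2}\qquad(|y|<t), \tag{8}$$

with $c_2=-1/(2\pi)$ and $c_d=0$ for odd $d$. The theorem can therefore be read as follows.

- In the plane, for smooth $\varphi$ with compact support in the open unit disk,
$$\frac1n\sum_{i,j}W_{ij}\varphi(y_{ij})\to-\frac1{2\pi}\int\frac{\varphi(y)}{(1-|y|^2)^{3/2}}\,dy.$$
The net weight is negative at every range short of the threshold, and the longest links compensate for it.
- In odd dimensions the net weight vanishes at every range short of the threshold. This is Huygens' principle.
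- These statements concern smoothed sums of weights. Individual weights need not converge.

Let $z_i^k$ and $y_{ij}^k$ denote $k$th coordinates, and let $B_k$ be the matrix with entries $W_{ij}(y_{ij}^k)^2$. If $\|W\|\le1$, then $\|B_k\|\le1$ by Lemma 1. Fast convergence forces this bound to be nearly attained.

**Lemma 5.** *Suppose $0\le\varepsilon<1$ and $1-r(W)\ge(1-\varepsilon-o(1))\pi^2h^2/2$. For each $\chi\in C_c^\infty(\Omega)$ there is a constant $C_\chi$, depending only on $\chi$, such that*

$$0\le\chi^{\mathrm T}(I-B_k)\chi\le(C_\chi\varepsilon+o(1))\,n,\qquad k=1,\dots,d.$$

**Proof.** Put $u_i=\cos\pi z_i^k$, $s_i=\sin\pi z_i^k$ and $q_{ij}=2-2\cos(\pi hy_{ij}^k)$. Elementary trigonometry gives

$$(u_i-u_j)^2=s_is_jq_{ij}+q_{ij}^2/4.$$

Expand $q_{ij}$ and $q_{ij}^2$ in powers of $hy_{ij}^k$, and apply Lemma 1 to each term. The matrices $(W_{ij}q_{ij})-\pi^2h^2B_k$ and $(W_{ij}q_{ij}^2)$ then have norm $O(h^4)$. Hence

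$$2u^{\mathrm T}(I-W)u=\pi^2h^2s^{\mathrm T}B_ks+O(nh^4).$$

The left side is at least $(1-r(W))(n+o(n))$, and $\|s\|^2=n/2+o(n)$. It follows that $s^{\mathrm T}(I-B_k)s\le\varepsilon n/2+o(n)$.

Write $\chi(z)=M\psi(z)\sin\pi z^k$, with $M$ constant, $\psi$ smooth and $|\psi|\le1/2$. Apply (3) to $I-B_k\succeq0$ with the two functions $\psi$ and $\sqrt{1-\psi^2}$. This gives

$$M^{-2}\chi^{\mathrm T}(I-B_k)\chi\le s^{\mathrm T}(I-B_k)s+O(nh^2).\qquad\square$$

We need one more inequality, of the kind used in interpolation proofs of Bernstein's inequality [3]. For $\|W\|\le1$ and a vector $\chi\ne0$, put

$$c_{ij}=\frac{\chi_i\chi_jW_{ij}}{\|\chi\|^2},\qquad F_\chi(\xi)=\sum_{i,j}c_{ij}\cos(\xi\cdot y_{ij}),\qquad\Sigma_\chi=\sum_{i,j}c_{ij}\,y_{ij}y_{ij}^{\mathrm T}.$$

The number $F_\chi(\xi)$ is the quadratic form of $W$ at a complex unit vector, so $|F_\chi|\le1$. The $k$th diagonal entry of $\Sigma_\chi$ is $\chi^{\mathrm T}B_k\chi/\|\chi\|^2$. For a unit vector $v$, substitute $y=v\cdot y_{ij}$ in the Fourier series

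$$y^2=\frac13+\frac4{\pi^2}\sum_{l\ge1}\frac{(-1)^l}{l^2}\cos(l\pi y),\qquad|y|\le1.$$

Multiplying by $c_{ij}$, summing, and using $F_\chi(0)\le1$, we obtain

$$\frac4{\pi^2}\sum_{l\ge1}\frac{1-(-1)^lF_\chi(l\pi v)}{l^2}\le1-v^{\mathrm T}\Sigma_\chi v. \tag{9}$$

Every term on the left is nonnegative. In particular, $\Sigma_\chi\preceq I$.

**Proof of Theorem 2.** By Theorem 1, Lemma 5 applies with $\varepsilon=0$. Approximate the constant function in $L^2(\Omega)$ by functions $\chi\in C_c^\infty(\Omega)$. Since $\|I-B_k\|\le2$, we get $\mathbf 1^{\mathrm T}B_k\mathbf 1/n\to1$. Thus $\operatorname{tr}\Sigma_{\mathbf 1}\to d$, and so $\Sigma_{\mathbf 1}\to I$.

Fix a unit vector $v$, and let $g_n(t)=F_{\mathbf 1}(tv)$. These functions are even, with $g_n(0)=1$. By (9), $g_n(l\pi)\to(-1)^l$ for every integer $l$. Each $g_n$ has frequencies in $[-1,1]$ and is bounded by one on $\mathbf R$, so $|g_n(t)|\le e^{|\operatorname{Im}t|}$ on $\mathbf C$ by the Phragmén–Lindelöf principle. The $g_n$ therefore form a normal family.

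Let $g$ be a subsequential limit. Each point $l\pi$ is an extremum of $g$ on $\mathbf R$, so $g(t)-\cos t$ has a double zero there. Hence

$$\frac{g(t)-\cos t}{\sin^2t}$$

is entire. Outside the unit disks centered at the points $l\pi$ it is $O(e^{-|\operatorname{Im}t|})$. By the maximum principle and Liouville's theorem it vanishes identically.

Thus $F_{\mathbf 1}(\xi)\to\cos|\xi|$ for every $\xi$. Since $F_{\mathbf 1}$ is the Fourier transform of $\kappa_W$ and is bounded by one, dominated convergence finishes the proof. □

## 4. Comparison with simpler weights

### 4.1. Nonnegative weights

Suppose $W\in\mathscr W$ has nonnegative entries, and let $\bar z$ be the centroid of the nodes. Testing $I-W$ on the $d$ coordinate functions gives

$$2(1-r(W))\sum_i|z_i-\bar z|^2\le\sum_{i,j}W_{ij}|z_i-z_j|^2\le nh^2.$$

The sum on the left is asymptotic to $nd/12$. By Theorem 1, along every admissible sequence even the fastest symmetric Markov chain has

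$$\liminf\tau(W)/\tau^*\ge\pi^2d/12.$$

### 4.2. Heuristics based on the Laplacian

Here we assume the stronger condition

$$h\to0,\qquad h\,n^{1/d}/(\log n)^{3/4}\to\infty. \tag{10}$$

By [9, Theorem 1.1] and the Borel–Cantelli lemma, almost surely $\mu$ has $\delta$-partitions with $\delta=O((\log n)^{3/4}n^{-1/d})$. Under (10), this is $o(h)$.

Let $\omega_d$ be the volume of the unit ball. Let $-\beta_d\in(-1,0)$ be the minimum of the Fourier transform of the uniform probability measure on that ball.

**Corollary 1.** *For uniform points in the cube and a nonrandom sequence satisfying* (10), *the maximum-degree weights and the best constant weight almost surely satisfy*

$$\frac{\tau^{\mathrm{md}}}{\tau^*}\to d+2,\qquad\frac{\tau^{\mathrm{const}}}{\tau^*}\to\frac{(d+2)(1+\beta_d)}2.$$

**Proof.** Put $D=n\omega_dh^d$. The $\delta$-partition shows that $d_{\max}\sim D$. By [10, Theorem 1.2], the smallest nonzero eigenvalue of $L$ satisfies $\lambda_{n-1}(L)\sim D\pi^2h^2/(2d+4)$.

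Given $x$, let $f=\sum_ix_i1_{P_i}$, extended by zero to $\mathbf R^d$. Plancherel's theorem gives

$$x^{\mathrm T}Lx\le\frac{n^2}2\iint_{|z-z'|\le h+2\delta}(f(z)-f(z'))^2\,dz\,dz'\le(1+\beta_d+o(1))D\|x\|^2.$$

The vector $x_j=e^{\mathrm i\xi\cdot z_j/h}$, with $\xi$ a minimizer in the definition of $\beta_d$, attains this bound asymptotically. Indeed, its Rayleigh quotient is the node average of $\sum_{j\sim i}(1-\cos(\xi\cdot y_{ij}))$, and away from the boundary these are Riemann sums over the unit ball. So the largest eigenvalue satisfies $\lambda_1(L)\sim(1+\beta_d)D$.

For large $n$ the gaps of the two heuristics are $\lambda_{n-1}(L)/d_{\max}$ and $2\lambda_{n-1}(L)/(\lambda_1(L)+\lambda_{n-1}(L))$; see [17, Section 4.1]. Now apply Theorem 1. □

In the plane $\beta_2\approx0.132$, and the limits are $4$ and about $2.26$. The corresponding ratios for the 50-node network in [17, Table 2] are $3.50$ and $1.89$, although that network is too small to test an asymptotic statement.

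## 5. Extension to $\ell_1$ design

As a heuristic for sparse design, Xiao and Boyd minimize the $\ell_1$ norm of the edge weights under a bound on the convergence factor. Let $S(\varepsilon)$ be the value of that problem when we ask for a fraction $1-\varepsilon$ of the asymptotically optimal gap:

$$\begin{array}{ll}\text{minimize}&\sum_{i<j}|W_{ij}|\\ \text{subject to}&W\in\mathscr W,\quad r(W)\le1-(1-\varepsilon)\pi^2h^2/2.\end{array} \tag{11}$$

By Theorem 1, the problem is feasible for each fixed $\varepsilon>0$ and large $n$.

**Theorem 3.** *There are $c,C,\varepsilon_0>0$, depending only on $d$, such that the following holds almost surely for uniform points in the cube. For every admissible sequence and every fixed $\varepsilon\in(0,\varepsilon_0)$,*

$$\liminf S(\varepsilon)/n\ge c\,\varepsilon^{-(d-1)/2}.$$

*If the sequence also satisfies* (10), *then*

$$\limsup S(\varepsilon)/n\le C\varepsilon^{-(d-1)/2}.$$

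In particular, for the optimal weights the total magnitude of the negative weights per node tends to infinity, while each row still sums to one.

**Proof.** *Lower bound.* Let $W$ be feasible, and fix a nonzero $\chi\in C_c^\infty(\Omega)$. Let $G(t)$ be the average of $F_\chi(tv)$ over unit vectors $v$, and put $e_l=1-(-1)^lG(l\pi)\ge0$. Averaging (9) and using Lemma 5, we have for large $n$

$$\sum_{l\ge1}e_l/l^2\le C_1\varepsilon.$$

Let $p=\lfloor1/(18(d+1)C_1\varepsilon)\rfloor$, which is at least $d$ if $\varepsilon_0$ is small. Then

$$\sum_{l=p}^{2p-1}\sum_{j=0}^de_{l+j}\le(d+1)(3p)^2C_1\varepsilon\le p/2.$$

So for some $l\ge p$, the numbers $e_l,\dots,e_{l+d}$ are all at most $1/2$. The values $G(l\pi),\dots,G((l+d)\pi)$ then alternate in sign and have magnitude at least $1/2$. Taking their $d$th finite difference gives

$$\sup_{t\ge p}|G^{(d)}(t)|\ge2^{d-1}\pi^{-d}. \tag{12}$$

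On the other hand, $G(t)=\sum_{i,j}c_{ij}J(t|y_{ij}|)$, where $J(t)$ is the average of $\cos(tv_1)$ over the unit sphere. The Fourier transform of a smooth density on the sphere decays like $t^{-(d-1)/2}$ [15, Chapter VIII], so $|J^{(d)}(t)|\le Ct^{-(d-1)/2}$. The terms with $i=j$ are constant in $t$, and $|y_{ij}|\le1$ in all other nonzero terms. Therefore

$$|G^{(d)}(t)|\le Ct^{-(d-1)/2}\sum_{i\ne j}|c_{ij}|\le Ct^{-(d-1)/2}\,\frac1n\sum_{i<j}|W_{ij}|.$$

Together with (12), this proves the lower bound.

*Upper bound.* Let $\varphi$ be a smooth radial probability density supported in the unit ball. Put $\eta=\varepsilon/2$, $\varphi_\eta=\eta^{-d}\varphi(\cdot/\eta)$ and $k=\mathcal K_{1-\eta}*\varphi_\eta$. The function $k$ is smooth, radial and supported in the unit ball, and

$$\hat k(\xi)=\cos((1-\eta)|\xi|)\,\hat\varphi(\eta\xi)=1-\sigma|\xi|^2/2+O(|\xi|^4),$$

with $\sigma\ge(1-\eta)^2>1-\varepsilon$. Outside any neighborhood of the origin, $|\hat k|$ is bounded by a constant less than one.

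By (8), the integral of $|k|$ over $|y|\le1-3\eta$ is at most $C\eta^{-(d-1)/2}$. The remaining shell has volume $O(\eta)$, and $\|k\|_2\le\|\varphi_\eta\|_2=C\eta^{-d/2}$. The Cauchy–Schwarz inequality on the shell then gives $\|k\|_1\le C\varepsilon^{-(d-1)/2}$.

Take a $\delta$-partition with $\delta=o(h)$, and put $t=h-2\delta$. Define $Tf$ by extending $f$ to $\mathbf R^d$ through repeated reflection in the faces of the cube, and convolving with $t^{-d}k(\cdot/t)$. This operator enlarges supports by at most $t$, and its norm on $L^\infty$ is at most $\|k\|_1$. It is diagonal in the cosine basis, with eigenvalues $\hat k(\pi t\alpha)$, $\alpha\in\{0,1,2,\dots\}^d$. Its norm on functions of mean zero is thus $1-(\sigma+o(1))\pi^2h^2/2$.

The matrix (5) is therefore feasible for (11) when $n$ is large. The absolute sum of each of its rows is at most $\|k\|_1$, which proves the upper bound. □

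## References

[1] E. Acerbi, V. Chiadò Piat, G. Dal Maso, D. Percivale, An extension theorem from connected sets, and homogenization in general periodic domains, Nonlinear Anal. 18 (1992) 481–496.

[2] S. Armstrong, R. Venkatraman, Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds, preprint, 2023.

[3] R.P. Boas, Entire Functions, Academic Press, New York, 1954.

[4] S. Boyd, P. Diaconis, J. Sun, L. Xiao, Fastest mixing Markov chain on a path, Amer. Math. Monthly 113 (2006) 70–74.

[5] S. Boyd, A. Ghosh, B. Prabhakar, D. Shah, Mixing times for random walks on geometric random graphs, in: Proceedings of ALENEX/ANALCO, SIAM, 2005.

[6] J. Cheeger, M. Gromov, M. Taylor, Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds, J. Differential Geom. 17 (1982) 15–53.

[7] H.L. Cycon, R.G. Froese, W. Kirsch, B. Simon, Schrödinger Operators, Springer, Berlin, 1987.

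[8] L.C. Evans, Partial Differential Equations, 2nd Edition, American Mathematical Society, Providence, RI, 2010.

[9] N. García Trillos, D. Slepčev, On the rate of convergence of empirical measures in ∞-transportation distance, Canad. J. Math. 67 (2015) 1358–1383.

[10] N. García Trillos, D. Slepčev, A variational approach to the consistency of spectral clustering, Appl. Comput. Harmon. Anal. 45 (2018) 239–281.

[11] K. Gröchenig, A. Klotz, Noncommutative approximation: inverse-closed subalgebras and off-diagonal decay of matrices, Constr. Approx. 32 (2010) 429–466.

[12] H. Narayanan, Geographic gossip on geometric random graphs via affine combinations, arXiv:cs/0612012, 2006.

[13] B.N. Oreshkin, M.J. Coates, M.G. Rabbat, Optimization and analysis of distributed averaging with short node memory, arXiv:0903.3537, 2009.

[14] A. Sikora, Riesz transform, Gaussian bounds and the method of wave equation, Math. Z. 247 (2004) 643–662.

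[15] E.M. Stein, Harmonic Analysis, Princeton University Press, Princeton, NJ, 1993.

[16] G.J. van der Maas, A simplified calculation for Dolph–Tchebycheff arrays, J. Appl. Phys. 25 (1954) 121–124.

[17] L. Xiao, S. Boyd, Fast linear iterations for distributed averaging, Systems Control Lett. 53 (2004) 65–78.
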